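\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{url,hyperref}
\usepackage{xspace}

\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\sketch}{\texttt{Neighbor-Sketch}\xspace}
\newcommand{\reweight}{\texttt{Reweight}\xspace}
\newcommand{\second}{\texttt{Second-Pass}\xspace}
\newcommand{\mapcl}{\texttt{MapReduce-Cluster}\xspace}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}

\begin{document}

\title{Nearly Lossless Clustering in MapReduce\\ from Nearly Linearly Many Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
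\maketitle

\begin{abstract}
MapReduce algorithms for clustering commonly shrink the input until it fits on one machine and then call a sequential algorithm. In general metrics, the known ways of shrinking the input either lose at least a constant factor or retain about $nk$ distances, which can be all of them. We show that neither is necessary. Out of the $\Theta(n^2)$ distances of any metric, one can select $n\cdot\mathrm{poly}(\log n/\eps)$ that preserve the $k$-median problem within a factor of $1+\eps$, for all $k$ at once and with no extra centers. Each point makes its selection by looking only at its own distances. The same holds for $k$-means and for every fixed integer power of the distance.

Consequently, any sequential $\alpha$-approximation becomes a $(1+\eps)\alpha$-approximation in two MapReduce rounds with $\tO(n)$ words per machine, or in one pass over the distances. When the points have weights and the candidate centers are specified, we obtain the same guarantee in a constant number of rounds or in two passes. We also prove that the second pass is needed in that case, that the size is optimal up to polylogarithmic factors, and that no such theorem holds for $k$-center.
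\end{abstract}

\section{Introduction}

Clustering is one of the main tasks performed on data sets that are too large for a single machine. Good sequential approximation algorithms exist for it, but they rely on local search or linear programming and are hard to parallelize. A natural remedy is to use the parallel system only to shrink the input, and to give what remains to a sequential algorithm.

Ene, Im and Moseley \cite{EIM11} carried out this plan in MapReduce for general metrics. Given a sequential $\alpha$-approximation for $k$-median, they obtain a $(10\alpha+3)$-approximation in $O(1/\delta)$ rounds with memory $O(k^2n^\delta)$, assuming that $k$ is polynomially smaller than $n$. Their reduction loses a constant factor, and it saves less and less memory as $k$ grows. This paper asks whether either drawback is inherent. Can a metric be shrunk, for every $k$, without damaging the clustering problem? We show that it can, and to roughly the square root of its size.

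\smallskip\noindent
\textbf{Problems:}
Let $(V,d)$ be a metric on $n$ points and let $z\ge1$ be a fixed integer. A \emph{general instance} also specifies a set $F\subseteq V$ of candidate centers, an integer weight $u_j\ge0$ for each $j\in V$, and a number $1\le k\le|F|$. A \emph{solution} is a nonempty set $S\subseteq F$ of at most $k$ points, and
\[
\cost(S)=\sum_{j\in V}u_j\,d(j,S)^z .
\]
We write $\opt$ for the least cost of a solution. The case $z=1$ is $k$-median and the case $z=2$ is metric $k$-means. In a \emph{standard instance}, which is the version studied in \cite{EIM11}, we have $F=V$ and all weights are $1$.

\smallskip\noindent
\textbf{Input Representation:}
As in \cite{EIM11}, the input lists all $N=\Theta(n^2)$ distances. Distances and weights are integers bounded by a polynomial in $n$. In MapReduce the distances are spread arbitrarily over the machines. In a \emph{pass} they are read one at a time in arbitrary order. The set $F$ and the weights are known in advance. We write $\tO(n)$ for $n(\log n/\eps)^{O(1)}$, and all hidden constants may depend on $z$. An event holds with high probability (w.h.p.) if it has probability $1-O(1/n)$.

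\smallskip\noindent
\textbf{Contributions:}
Let $H$ be a graph on $V$ in which each edge $xy$ has length $d(x,y)$, and let $d_H$ be its shortest path metric. For weights $w$, put $\cost_{H,w}(S)=\sum_j w_j\,d_H(j,S)^z$. We call $(H,w)$ an \emph{$\eps$-sparsifier} of the instance if
\begin{itemize}
\item[(S1)] every solution $S$ has $\cost(S)\le(1+\eps)\,\cost_{H,w}(S)$, and
\item[(S2)] some solution $S$ has $\cost_{H,w}(S)\le(1+\eps)\,\opt$.
\end{itemize}
A sparsifier is itself a weighted clustering instance with the same $F$ and $k$. Its optimal value is within a factor $1+\eps$ of $\opt$, and any $\alpha$-approximate solution for it is a $(1+\eps)^2\alpha$-approximate solution for the input. The edges of an optimal assignment would form a sparsifier. The difficulty is to find one without solving the problem. Our main result does so without even knowing $k$.

\begin{theorem}\label{thm:standard}
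Let $0<\eps<1$. There is a randomized sketch of size $\tO(n)$, containing a graph $H$, that is computed in one pass with $\tO(n)$ space or in one MapReduce round. W.h.p., for every $k$, one can compute from the sketch in polynomial time integer weights $w$ such that $(H,w)$ is an $\eps$-sparsifier of the standard instance with $k$ centers.
\end{theorem}

\begin{theorem}\label{thm:general}
Let $0<\eps<1$. For any general instance, an $\eps$-sparsifier with $\tO(n)$ edges can be computed w.h.p.\ in polynomial time, either in two passes with $\tO(n)$ space or in $O(1)$ MapReduce rounds with memory $\tO(n)$ per machine.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\alg$ be an $\alpha$-approximation algorithm for the weighted problem. For every $k$, there is a MapReduce algorithm with memory $\tO(n)$ per machine that calls $\alg$ once and w.h.p.\ returns a $(1+\eps)\alpha$-approximate solution. It takes two rounds on standard instances and $O(1)$ rounds on general instances.
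\end{corollary}

As in \cite{EIM11}, the machine that calls $\alg$ is charged for the input of $\alg$ and not for the scratch space of $\alg$. All other steps work within $\tO(n)$ space. So do two natural choices of $\alg$. Local search \cite{AGKMMP04} gives ratio $3+\eps$ for $k$-median in polynomial time, and exhaustive search gives ratio $1+\eps$ if local time is not restricted. A recent preprint \cite{OpenAI26} gives a polynomial time $(1+2/e+\eps)$-approximation for $k$-median with specified candidates, for every fixed $\eps$. It applies to our sparsifiers, whose weights are polynomially bounded and can be replaced by copies of points. With this choice of $\alg$ we obtain ratio $1+2/e+\eps$ for every $k$. On general instances it is NP-hard to beat $1+2/e$ even sequentially (see \cite{OpenAI26}).

Our last result shows that several natural strengthenings are false.

\begin{theorem}\label{thm:lower}
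The following bounds hold for randomized algorithms that succeed with probability $2/3$, regardless of running time.
\begin{enumerate}
\item A $p$-pass $5/4$-approximation for standard $1$-median needs $\Omega(n/p)$ bits.
\item For any constant $\alpha<3/2$, a one-pass $\alpha$-approximation for general $k$-median needs $\Omega(n^2)$ bits.
\item For all sufficiently large $k\le n/4$, a summary of a standard $k$-median instance that estimates the costs of all solutions within a factor $1\pm1/400$ needs $\Omega(nk)$ bits.
\item For any $\alpha<2$, a $p$-pass $\alpha$-approximation for $k$-center needs $\Omega(n^2/p)$ bits, even for $k=2$.
\end{enumerate}
\end{theorem}

Our upper bounds are asymptotic, and we have not optimized their exponents. For $k$-median, the sketch of Theorem~\ref{thm:standard} has $O(n\eps^{-20}\log^{21}n)$ edges.

\smallskip\noindent
\textbf{Adapting Existing Techniques:}
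There are two standard ways to shrink a metric clustering instance. A \emph{spanner} approximates every distance. With $\tO(n)$ edges the known constructions lose a nearly logarithmic factor, and any factor below $3$ requires $\Omega(n^2)$ edges. A \emph{coreset} \cite{Chen09,FL11} approximates the cost of every solution using $\tO(k)$ weighted points. It does not reduce the number of candidate centers, so $\tO(nk)$ distances remain. Allowing only coreset points as centers leaves $\tO(k^2)$ distances, but can lose a factor of two. Part 3 of Theorem~\ref{thm:lower} shows that no summary that preserves the costs of all solutions can have nearly linear size. A sparsifier avoids this bound because it may greatly overestimate most solutions, including the optimal one.

The closest earlier result is the maximum coverage sketch of Bateni, Esfandiari and Mirrokni \cite{BEM17}. They sample elements and cap the degree of each at about $n/k$, where $n$ is the number of sets. To repair the damage, they replace $\eps k$ sets of the optimum by random sets. We use their idea of a random repair. It does not apply to $k$-median as it stands, because giving up even one center can raise the cost by an unbounded factor.

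We therefore replace $k$ by a parameter $L\le k$ that depends on the instance. Roughly, $L$ is the number of centers of a crude solution that are cheap to remove. We show that the optimum can give up $L/\mathrm{poly}(\log n/\eps)$ centers almost for free. We also show that all but $L$ of the crude clusters are isolated, and we use this to build a coreset with only $L\cdot\mathrm{poly}(\log n/\eps)$ points outside the cores of the isolated clusters. Thus the number of centers available for repairs nearly matches the number of points that may need them. Finally, a sampled point of weight $w$ keeps about $w$ nearest neighbors, up to a polylogarithmic factor. Either one of these neighbors is close to an optimal center, or together they carry so much of the optimal cost that a spare center can be placed among them.

\smallskip\noindent
\textbf{Related Work:}
The partitioning scheme of Guha et al.\ \cite{GMMMO03}, implemented in MapReduce in \cite{EIM11}, stores about $nk$ distances on a machine and loses a constant factor. Mazzetto, Pietracaprina and Pucci \cite{MPP19} obtain ratio $\alpha+O(\eps)$ in three rounds, with memory exponential in the doubling dimension. Another line of work treats Euclidean inputs with memory $n^\delta$ per machine \cite{CGJKV24,CKP26}, and has recently reached a large constant ratio in a constant number of rounds \cite{CJJLW26}. Those algorithms use much less memory than ours. Ours apply to all metrics and preserve the sequential ratio. We know of no earlier reduction that loses only $1+\eps$ and keeps $n^{2-\Omega(1)}$ distances for all $k$. In the language of \cite{LPRS17}, a sparsifier is a lossy kernel.

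Several of our ingredients are known. Our crude metric is the construction of Thorup and Zwick \cite{TZ05}. Lemma~\ref{lem:spare} uses the grouping argument of Jain and Vazirani \cite{JV01}. The principle that either many centers can be removed or most centers are isolated appears in work on local search \cite{CKM19} and on consistent and dynamic clustering \cite{FLNS21,BCF25}. Our sampling probabilities are those of sensitivity sampling \cite{FL11} with $L$ in place of $k$; Bansal et al.\ \cite{BCPSS24} showed that such sampling benefits from stability in Euclidean space. Comparing two medians on a uniform sample goes back to Indyk \cite{Indyk99}. Charging a badly served point to other points that are expensive for the optimum is in the spirit of the proxy points of \cite{EIM11}. Bounds similar to parts 3 and 4 of Theorem~\ref{thm:lower} are known for itemset frequencies \cite{LMTU16} and dominating sets \cite{BCDELP19}.

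\subsection{MapReduce Overview}

We use the model of Karloff, Suri and Vassilvitskii \cite{KSV10}. In a round, mappers attach keys to the data, all data with the same key is delivered to one reducer, and each reducer computes on what it has received. The class $\mathcal{MRC}^0$ allows a constant number of rounds, $N^{1-\Omega(1)}$ machines and $N^{1-\Omega(1)}$ memory per machine. For fixed $\eps$, our sparsifiers are built with $O(\sqrt N)$ machines of memory $\tO(\sqrt N)$. We assume that the machines share random bits. Otherwise one more round suffices to distribute the $O(n)$ random numbers that we need. We also use the fact that sorting takes $O(1)$ rounds when the memory is $N^{\Omega(1)}$ \cite{GSZ11}.

\section{Algorithms}

We describe the algorithms sequentially first and then implement them. We assume that $n$ is larger than a suitable constant. Let $c>0$ be a sufficiently small constant that depends only on $z$. Set
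\[
g=\lceil4\log_2n\rceil,\qquad h=2g,\qquad K=\eta^{-4z-6},
\]
where $\eta$ is the largest power of two that is at most $c\eps/h^z$. In particular, $4\ln n\le h$ and $(2h)^z\le1/\eta$.

Each point orders $V$ by distance from itself, with ties broken by identifiers. Its \emph{$r$ nearest points} of a set $X$ are the first $r$ points of $X$ in this order, or all of $X$ if $|X|<r$. We write $B(v,r)=\{x\in V: d(v,x)\le r\}$.

\subsection{Sparsifying Sequentially}

The sketch consists of lists of nearest neighbors.

\begin{algorithm}[h!]\caption{$\sketch(V,d,\eps)$:}
\begin{algorithmic}[1]
\STATE For each $v\in V$ draw two independent integers $b_v,\ell_v\ge0$, each of which is at least $i$ with probability $2^{-i}$. Let $V_i=\{v:b_v\ge i\}$.
\STATE Let $G$ be the graph that joins each $v\in V$ to its $g$ nearest points of $V_i$, for every $0\le i<g$.
\STATE For each $v\in V$, let $N_v$ be the set of its $K^2 2^{\ell_v}$ nearest points of $V$.
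\STATE Let $H$ consist of $G$ and the edges from each $v$ to $N_v$. Output $G$, $H$ and $\ell$.
\end{algorithmic}
\end{algorithm}

The graph $G$ approximates every distance within the factor $h$. The next routine uses only $G$ to choose sampling probabilities. It then uses $\ell$ to draw the sample, so that a point of large weight automatically has a long list $N_v$. We state it for general instances.

\begin{algorithm}[h!]\caption{$\reweight(G,\ell,k)$:}
\begin{algorithmic}[1]
\STATE By local search \cite{AGKMMP04,GT08}, find an $O(1)$-approximate solution $A$ for the metric $d_G$. Add candidates if needed so that $|A|=k$.
\STATE Assign each $j\in V$ to a center $a(j)\in A$ that is nearest in $d_G$, and let $\delta_j=d_G(j,a(j))$. Let $P_a$ be the set of points assigned to $a$, and let $n_a=\sum_{j\in P_a}u_j$.
\STATE Let $M=\sum_ju_j\delta_j^z$. If $M=0$, output $w=u$ and stop.
\STATE The \emph{removal cost} of $a\in A$ is $n_a\,d_G(a,A\setminus\{a\})^z$, or $\infty$ if $k=1$. Let $L$ be the least positive integer such that at most $L$ centers have removal cost at most $M/L$. Let $\lambda=M/L$.
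\STATE For each $j$ with $u_j>0$, round $Ku_j\bigl(\delta_j^z/\lambda+1/n_{a(j)}\bigr)$ up to a power of two, and let $p_j$ be the minimum of this number and $1$.
\STATE Call $j$ \emph{sampled} if $u_j>0$ and $2^{\ell_j}\ge1/p_j$. Output $w_j=u_j/p_j$ for sampled $j$, and $w_j=0$ otherwise.
\end{algorithmic}
\end{algorithm}

If $M=0$, then $(H,u)$ is a sparsifier for any $H\supseteq G$, so from now on we assume $M>0$. Note that $L\le k$. We identify a center $a\in A$ with its cluster $P_a$, and call it \emph{isolated} if its removal cost exceeds $\lambda$. At most $L$ centers are not isolated. Define
\[
\mu=\frac{\lambda}{(2h)^z},\qquad
\rho_a=\Bigl(\frac{\mu}{n_a}\Bigr)^{1/z}\ \text{ for isolated }a,\qquad
q=\lfloor\eta L\rfloor,\qquad
J=\frac{KL}{\eta^{z+2}} .
\]
A point $j$ is \emph{inner} if $a(j)$ is isolated and $\delta_j\le\eta\rho_{a(j)}$. All other points are \emph{outer}. We will see that the optimum can spare $q$ centers, and that at most $J$ outer points are sampled.

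For standard instances, $(H,w)$ is the sparsifier. For general instances we compute $G$ and $w$ in the same way, omit the lists $N_v$, and collect other edges in a second pass.

\begin{algorithm}[h!]\caption{$\second$:}
\begin{algorithmic}[1]
\STATE Call a cluster \emph{tight} if it is isolated and all its sampled points are inner. Call a sampled point \emph{loose} if its cluster is not tight.
\STATE Let $m=|F|$, $q'=\lfloor q/2\rfloor$ and $t=12KJ$. Let $\Delta=m$ if $q'=0$, and $\Delta=\min\{m,\lceil 2m\ln n/q'\rceil\}$ otherwise. For $v\in V$, let $C_v$ denote its $\Delta$ nearest points of $F$.
\STATE Start with $H=G$. Join each sampled inner point $j$ to all of $P_{a(j)}$. Join each loose point $j$ to all of $C_j$.
\STATE An \emph{offer} is a pair $(a,i)$ with $a$ tight and $i\in C_a$. Its \emph{price} is $\pi(a,i)=n_a\max\{d(a,i),\rho_a/3\}^z$.
\STATE If $q'\ge1$, retain the $4t\Delta$ cheapest offers. If $q'=0$, retain for each $i\in F$ the $2t$ cheapest offers $(a,i)$. (If there are fewer, retain them all.)
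\STATE Add the edge $ai$ to $H$ for each retained offer $(a,i)$, and output $H$.
\end{algorithmic}
\end{algorithm}

\subsection{MapReduce Algorithms}

For standard instances the whole algorithm is as follows.

\begin{algorithm}[h!]\caption{$\mapcl(V,d,k,\eps)$:}
\begin{algorithmic}[1]
\STATE Map each distance $d(x,y)$ to reducers $x$ and $y$. Reducer $v$ outputs the edges that $v$ selects in \sketch.
\STATE Map these edges to one reducer. It computes $w\leftarrow\reweight(G,\ell,k)$ and runs $\alg$ on $(H,w)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:first}
W.h.p., \sketch outputs $O(nK^2\log n)=\tO(n)$ edges. It can be run in one pass or in one MapReduce round, with memory $\tO(n)$.
\end{proposition}

\begin{proof}
The graph $G$ has at most $ng^2$ edges. The sizes $|N_v|=\min\{n,K^22^{\ell_v}\}$ are independent and lie in $[0,n]$. Each has expectation at most $K^2(\log_2n+1)+1$. By the Chernoff bound their sum is $O(nK^2\log n)$ w.h.p. The length of every list is fixed before any distance is read, so in a pass we keep the nearest points seen so far in each list. In MapReduce, reducer $v$ receives $n-1$ distances, which determine its lists.
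\end{proof}

\begin{proposition}\label{prop:second}
W.h.p., \second outputs $\tO(n)$ edges. It can be run in one pass or in $O(1)$ MapReduce rounds, with memory $\tO(n)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:count} below, each cluster has at most $8K$ sampled inner points, and at most $9KJ\le t$ points are loose. Hence $O(Kn+t\Delta)$ edges are added to $G$. If $q'=0$ then $L<2/\eta$, and otherwise $q'\ge\eta L/4$. In both cases $L\Delta=O(n\log n/\eta)$, and so $t\Delta=\tO(n)$.

In a pass, the only step that needs comment is the choice of offers when $q'\ge1$. Order the pairs $(a,i)$, with $a$ tight and $i\in F$, by price, then by distance, then by identifiers. For fixed $a$ this agrees with the order that defines $C_a$. The retained offers are therefore the minimum basis of the matroid whose independent sets have at most $\Delta$ pairs for each $a$ and at most $4t\Delta$ pairs in all. We maintain this basis by inserting each arriving pair and deleting the last element of the circuit that it creates, if any.

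In MapReduce, the machine that ran \reweight sends each point its status and parameters, and sends each sampled inner point the list of its cluster. This is $\tO(n)$ words in total. Reducer $v$ then finds the edges and offers of $v$ from the distances of $v$. The offers to retain are found by sorting.
\end{proof}

\section{Analysis}

In this section the constants hidden in $O(\cdot)$ depend only on $z$, and not on $c$.

\subsection{Subroutine: Neighbor-Sketch}

The following argument is due to Thorup and Zwick \cite{TZ05}.

\begin{lemma}\label{lem:crude}
W.h.p., $d(x,y)\le d_G(x,y)\le h\,d(x,y)$ for all $x,y\in V$.
\end{lemma}

\begin{proof}
Since $2^{-g}\le n^{-4}$, a union bound shows that w.h.p.\ $V_g$ is empty and, whenever $|V_i|>g$, the list of every point for $V_i$ contains a point of $V_{i+1}$. Let $r=d(x,y)$, and let $i$ be the largest index with $\min\{d(x,V_i),d(y,V_i)\}\le ir$. Then $0\le i<g$. Say that $d(x,V_i)\le ir$, and let $v$ be the nearest point of $V_i$ to $x$. Then $d(y,v)\le(i+1)r$. If $v$ were missing from the list of $y$ for $V_i$, that list would contain a point of $V_{i+1}$ within distance $(i+1)r$ of $y$, contrary to the choice of $i$. So both $x$ and $y$ are joined to $v$, and $d_G(x,y)\le(2i+1)r\le hr$. The other inequality is the triangle inequality.
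\end{proof}

From now on we fix a graph $G$ with this property, and we fix $k$. This determines $A$, $M$, $L$ and the numbers $p_j$. Since $\ell$ is independent of $G$, each point $j$ with $u_j>0$ is sampled independently with probability $p_j$.

\subsection{Subroutine: Reweight}

This subsection applies to general instances. We begin with three simple facts. By Lemma~\ref{lem:crude} and the choice of $A$,
\begin{equation}\label{eq:M}
\opt\le M\le O(h^z)\,\opt,\qquad\text{and so}\qquad \eta M=O(c\eps)\,\opt .
\end{equation}
Thus an additive error of $O(\eta M)$ is acceptable. Next, $d(a(j),S)\le\delta_j+d(j,S)$ for every nonempty $S\subseteq V$, so
\begin{equation}\label{eq:psi}
\sum_{a\in A}n_a\,d(a,S)^z\le2^z\bigl(M+\cost(S)\bigr).
\end{equation}
Finally, let $a$ be isolated. Then $d_G(a,A\setminus\{a\})>2h\rho_a$, while every $v\in B(a,\rho_a)$ has $d_G(v,a)\le h\rho_a$. Together with the definitions, this gives
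\begin{equation}\label{eq:ball}
B(a,\rho_a)\subseteq P_a,\qquad n_a\rho_a^z=\mu,\qquad \eta\lambda\le\mu\le\lambda .
\end{equation}
In particular, the balls $B(a,\rho_a)$ are disjoint.

The minimality of $L$ provides the spare centers.

\begin{lemma}\label{lem:spare}
There is a solution $S^*$ with $|S^*|\le k-q$ and $\cost(S^*)\le\opt+O(\eta M)\le2M$.
\end{lemma}

\begin{proof}
The claim is trivial if $q=0$, so assume $L\ge1/\eta$. By the minimality of $L$, there is a set $Z\subseteq A$ of exactly $L$ centers whose removal costs are at most $M/(L-1)\le2\lambda$. Join each center of $A$ to its nearest other center in $d_G$, with ties broken by identifiers. The resulting undirected graph is a forest, so it has a proper $2$-coloring. Delete from $A$ the centers of $Z$ that have the color more frequent in $Z$, and call the result $A'$. The nearest neighbor of each deleted center survives. Hence $|A'|\le k-L/2$ and $\cost(A')\le2^z(M+2\lambda L)=O(M)$.

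Let $S$ be an optimal solution with exactly $k$ centers. Group the centers of $S$ by their nearest point of $A'$. In each group, let the \emph{leader} be a member closest to that point. At least $L/2$ centers are not leaders. Let $s$ be one of them, let $s'$ be its leader, and let $j$ be a point served by $s$. Then $d(s,s')\le2d(s,A')\le2d(j,s)+2d(j,A')$, and so
\[
d(j,s')\le3d(j,S)+2d(j,A').
\]
Moving the points of all non-leaders to their leaders therefore costs $O(\cost(S)+\cost(A'))=O(M)$ in total. Delete the $q\le L/2$ non-leaders with the smallest shares of this total. The cost rises by $O(Mq/L)=O(\eta M)$.
\end{proof}

We turn to the sample. Let $\cost_w(S)=\sum_jw_j\,d(j,S)^z$ be the weighted cost in the true metric, and let $\err(S)=\cost_w(S)-\cost(S)$. When $L$ is much smaller than $k$, the sample is too sparse for a union bound over all $n^k$ solutions. We will apply the union bound separately to sets that differ from $A$ in few centers, and to movements of a single center.

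We need two tools. The first is Bernstein's inequality. Let $f_j$ be real numbers with $|f_j|u_j/p_j\le\beta$ whenever $p_j<1$. The sum $\sum_j(w_j-u_j)f_j$ has mean zero and variance at most $\beta\sum_ju_j|f_j|$. So for $0<\theta\le1$ and $x>0$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bern}
\Bigl|\sum_j(w_j-u_j)f_j\Bigr|\le\theta\sum_ju_j|f_j|+\frac{2\beta x}{\theta}.
\end{equation}
To find $\beta$, we use that $p_j<1$ implies both $u_j/p_j\le n_{a(j)}/K$ and $\delta_j^zu_j/p_j\le\lambda/K$.

The second tool is that, for all $x,y\ge0$,
\begin{equation}\label{eq:clip}
|x^z-y^z|\le\eta y^z+\eta^{-z}|x-y|^z .
\end{equation}
Indeed, with $r=|x-y|$ the left side is at most $zr(y+r)^{z-1}$. This is at most $\eta y^z$ if $r\le\eta y/(z2^{z-1})$, and it is $O(\eta^{1-z})r^z$ otherwise.

For isolated $a$, let $I_a=B(a,\eta\rho_a)$ be the \emph{core} of $a$.

\begin{lemma}\label{lem:events}
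With probability $1-O(1/n^2)$, all of the following hold.
\begin{enumerate}
\item For every $a\in A$ we have $\bigl|\sum_{j\in P_a}w_j-n_a\bigr|\le\eta n_a$. Moreover, $\sum_jw_j\delta_j^z\le2M$.
\item For every nonempty $T\subseteq V$,
\[
|\err(T)|\le O(\eta)\bigl(M+\cost(T)\bigr)+\eta^{2z+1}\mu\,|T\triangle A| .
\]
\item For every isolated $a$ and every $s\in V$,
\[
\Bigl|\sum_{j\in I_a}(w_j-u_j)\bigl(d(j,s)^z-d(j,a)^z\bigr)\Bigr|
\le2\eta\,n_a\,d(a,s)^z+\eta\sum_{j\in I_a}(w_j+u_j)\delta_j^z .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, use (\ref{eq:bern}) with $\theta=\eta/2$ and $x=4\ln n\le1/\eta$. Apply it to the indicator of each $P_a$ with $\beta=n_a/K$, and to $f_j=\delta_j^z$ with $\beta=\lambda/K\le M/K$.

For part 2, fix $T$ and let $r=|T\triangle A|$. Let $f_j$ be the number $d(j,T)^z-d(a(j),T)^z$ clipped to the interval $[-\eta^{-z}\delta_j^z,\ \eta^{-z}\delta_j^z]$. By (\ref{eq:clip}),
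\[
d(j,T)^z=d(a(j),T)^z+f_j+e_j,\qquad\text{where }|e_j|\le\eta\,d(a(j),T)^z .
\]
By part 1 and (\ref{eq:psi}), the first and third terms contribute at most $4\eta\sum_an_ad(a,T)^z=O(\eta)(M+\cost(T))$ to $|\err(T)|$. For the second term, apply (\ref{eq:bern}) with $\beta=\eta^{-z}\lambda/K$, $\theta=\eta^{z+1}$ and $x=2(r+2)\ln n\le(r+2)/\eta$. Its contribution is at most
\[
\eta M+2\eta^{2z+4}\lambda(r+2)\le2\eta M+\eta^{2z+1}\mu r .
\]
There are at most $n^r$ sets $T$ for each $r$, so the total failure probability is at most $\sum_r2n^{r}n^{-2r-4}=O(n^{-4})$.

For part 3, fix $a$ and $s$. For $j\in I_a$, let $f_j$ be $d(j,s)^z-d(j,a)^z$ clipped to absolute value at most $\eta^{-z}d(a,s)^z$. Let $f_j=0$ for other $j$. By (\ref{eq:clip}) and $I_a\subseteq P_a$, clipping changes the value by at most $\eta\,d(j,a)^z\le\eta\delta_j^z$. This accounts for the last term of the claim. Now apply (\ref{eq:bern}) with $\beta=\eta^{-z}d(a,s)^zn_a/K$, $\theta=\eta^{z+1}$ and $x=4\ln n$. Each of the two terms on its right side is at most $\eta n_ad(a,s)^z$. A union bound over at most $n^2$ pairs $(a,s)$ finishes the proof.
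\end{proof}

For the rest of the analysis we assume that the conclusions of Lemma~\ref{lem:events} hold. The next theorem says that $w$ is a coreset.

\begin{theorem}\label{thm:coreset}
Every solution $S$ has $|\err(S)|\le O(\eta)\bigl(M+\cost(S)\bigr)$.
\end{theorem}

\begin{proof}
Let $\Gamma=M+\cost(S)$. Call an isolated center $a$ \emph{abandoned} if $d(a,S)>\eta^2\rho_a$. If $a$ is isolated and not abandoned, call it \emph{regular} when $B(a,\rho_a)$ contains exactly one point $s_a$ of $S$, and \emph{crowded} when it contains more. Let $x$ and $y$ be the numbers of abandoned and crowded centers. By (\ref{eq:psi}) and (\ref{eq:ball}),
\[
x\,\eta^{2z}\mu\le2^z\Gamma .
\]
At least $k-L-x-y$ centers are regular. The balls $B(a,\rho_a)$ are disjoint, so $(k-L-x-y)+2y\le|S|\le k$. Thus $y\le L+x$, and at least $k-2(L+x)$ centers are regular.

Obtain $T$ from $S$ by replacing $s_a$ with $a$ for every regular $a$. Both $T$ and $A$ have at most $k$ points and contain all regular centers, so $|T\triangle A|\le4(L+x)$. Since $\mu L\le M$, it follows that
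\begin{equation}\label{eq:symdiff}
\eta^{2z+1}\mu\,|T\triangle A|=O(\eta\Gamma).
\end{equation}

We compare $S$ and $T$ point by point. Suppose that $j\in I_a$ for a regular $a$. Both $a$ and $s_a$ are within $2\eta\rho_a$ of $j$, and all other points of $S\cup T$ lie outside $B(a,\rho_a)$. Hence $d(j,S)=d(j,s_a)$ and $d(j,T)=d(j,a)\le\delta_j$. Suppose instead that $j$ lies in no regular core. Then $d(a,s_a)\le\eta^2\rho_a\le\eta\,d(j,a)$ for every regular $a$, and so $|d(j,S)-d(j,T)|\le\eta\,d(j,T)$.

These two cases show that $\cost(T)=O(\Gamma)$. By part 2 of Lemma~\ref{lem:events} and (\ref{eq:symdiff}), we get $|\err(T)|=O(\eta\Gamma)$, and in particular $\cost_w(T)=O(\Gamma)$. It remains to bound
\[
\err(S)-\err(T)=\sum_j(w_j-u_j)\bigl(d(j,S)^z-d(j,T)^z\bigr)
\]
in absolute value. The points outside the regular cores contribute at most $O(\eta)(\cost_w(T)+\cost(T))=O(\eta\Gamma)$. For the regular cores we use part 3 of Lemma~\ref{lem:events} with $s=s_a$. Since $d(a,s_a)=d(a,S)$, they contribute at most $2\eta\sum_an_ad(a,S)^z+3\eta M$, which is $O(\eta\Gamma)$ by (\ref{eq:psi}).
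\end{proof}

\begin{corollary}\label{cor:sound}
Property (S1) holds for every graph $H$.
\end{corollary}

\begin{proof}
We have $d_H\ge d$ and $\opt\le\cost(S)$. By Theorem~\ref{thm:coreset} and (\ref{eq:M}), $\cost_{H,w}(S)\ge\cost_w(S)\ge(1-O(c\eps))\cost(S)$. This gives (S1) when $c$ is small.
\end{proof}

The advantage of this coreset is that few of its points are outer.

\begin{lemma}\label{lem:count}
Every sampled inner point $j$ has $w_j\ge n_{a(j)}/(4K)$, and each cluster has at most $8K$ such points. At most $J$ sampled points are outer, and at most $9KJ$ are loose.
\end{lemma}

\begin{proof}
By the definition of $p_j$, a sampled point $j\in P_a$ satisfies
\[
1\le2Kw_j\bigl(\delta_j^z/\lambda+1/n_a\bigr).
\]
If $j$ is inner, then $\delta_j^z/\lambda\le\rho_a^z/\lambda\le1/n_a$, so $w_j\ge n_a/(4K)$. The total weight in $P_a$ is at most $2n_a$, so there are at most $8K$ such points.

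Now sum the displayed inequality over the sampled outer points, using part 1 of Lemma~\ref{lem:events}. The terms $w_j\delta_j^z/\lambda$ add up to at most $2L$. The terms $w_j/n_a$ add up to at most $2L$ over the clusters that are not isolated. An outer point of an isolated cluster has $1/n_a=\rho_a^z/\mu\le\delta_j^z/(\eta^{z+1}\lambda)$, so the remaining terms add up to at most $2L/\eta^{z+1}$. The number of sampled outer points is thus at most $12KL/\eta^{z+1}\le J$. Finally, a loose point is outer or shares its cluster with a sampled outer point, so there are at most $J+8KJ$ loose points.
\end{proof}

\subsection{Standard Instances}

We now prove (S2) for the graph $H$ of \sketch. Here $n_a=|P_a|$, and every sampled point $j$ has $|N_j|\ge\min\{n,K^2w_j\}$.

Let $S^*$ be the solution of Lemma~\ref{lem:spare}, and let $r_j=d(j,S^*)$. Call a sampled point $j$ \emph{connected} if some $v\in N_j$ has $d(j,v)\le r_j$ and $d(v,S^*)\le\eta^2r_j$. In that case, by following the edge $jv$ and then a path in $G$, we get
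\begin{equation}\label{eq:connected}
d_H(j,S^*)\le r_j+h\eta^2r_j\le(1+\eta)r_j .
\end{equation}
Call the other sampled points \emph{stranded}. If $j$ is stranded, then its nearest center in $S^*$ is not in $N_j$. Hence $N_j\ne V$, and no point of $N_j$ is farther from $j$ than that center. So a stranded point $j$ has
\begin{equation}\label{eq:stranded}
|N_j|\ge K^2w_j,\qquad N_j\subseteq B(j,r_j),\qquad d(v,S^*)>\eta^2r_j\ \text{ for all }v\in N_j .
\end{equation}
Let $\tau=\eta^2M/J=\eta^{z+4}\lambda/K$. A stranded point is \emph{heavy} if $w_jr_j^z\ge\tau$, and \emph{light} otherwise.

\begin{proposition}\label{prop:light}
The light points contribute at most $\eta M$ to $\cost_{H,w}(S^*)$.
\end{proposition}

\begin{proof}
We first show that a stranded inner point $j\in P_a$ is heavy. By (\ref{eq:stranded}) and Lemma~\ref{lem:count}, $|N_j|\ge Kn_a/4>|P_a|$. By (\ref{eq:ball}), $N_j$ contains a point outside $B(a,\rho_a)$. Since $d(j,a)\le\eta\rho_a$, we get $r_j\ge\rho_a/2$, and so
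\[
w_jr_j^z\ge\frac{n_a\rho_a^z}{2^{z+2}K}\ge\frac{\eta\lambda}{2^{z+2}K}\ge\tau .
\]
Thus all light points are outer, and there are at most $J$ of them. By Lemma~\ref{lem:crude} each contributes at most $h^z\tau\le\tau/\eta$. The total is at most $J\tau/\eta=\eta M$.
\end{proof}

The next step uses that every point is both a client and a candidate center.

\begin{proposition}\label{prop:heavy}
There is a set $R\subseteq V$ with $|R|\le q$ that meets $N_j$ for every heavy point $j$.
\end{proposition}

\begin{proof}
We may assume that a heavy point exists. By (\ref{eq:stranded}), every heavy point $j$ has
\[
\sum_{v\in N_j}d(v,S^*)^z\ge K^2w_j\,\eta^{2z}r_j^z\ge K^2\eta^{2z}\tau=K\eta^{3z+4}\lambda\ge\lambda/\eta^3 .
\]
Since $\cost(S^*)\le2M=2L\lambda$, the set $N_j$ carries at least a $1/(2\eta^3L)$ fraction of the cost of $S^*$. In particular $L\ge1/(2\eta^3)$, and so $q\ge\eta L/2$. Draw $q$ points independently, choosing $v$ with probability proportional to $d(v,S^*)^z$. They all miss $N_j$ with probability at most $\exp(-1/(4\eta^2))<1/n$. By the union bound, some outcome meets all of these sets.
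\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:standard}]
The set $S=S^*\cup R$ has at most $k$ points. By (\ref{eq:stranded}) and Proposition~\ref{prop:heavy}, every heavy point $j$ has $d_H(j,S)\le r_j$. Together with (\ref{eq:connected}) and Proposition~\ref{prop:light}, this gives
\[
\cost_{H,w}(S)\le(1+\eta)^z\cost_w(S^*)+\eta M\le\opt+O(\eta M),
\]
where the second inequality uses Theorem~\ref{thm:coreset} and Lemma~\ref{lem:spare}. By (\ref{eq:M}), property (S2) holds when $c$ is small. Property (S1) is Corollary~\ref{cor:sound}. The sketch does not depend on $k$. Given the event of Lemma~\ref{lem:crude}, the failure probability is $O(1/n^2)$ for each $k$, so w.h.p.\ the conclusion holds for all $k$. Proposition~\ref{prop:first} gives the resource bounds.
\end{proof}

\subsection{General Instances}

In a general instance the neighbors of a point may have weight zero, so Proposition~\ref{prop:heavy} is not available. There are few loose points, and we can afford a long list for each of them. There may be too many tight clusters for this, and we do not know which of them the optimum serves from outside. The retained offers ensure that the optimum can switch to tight clusters whose edges we did keep.

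\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $H$ be the output of \second. In view of Propositions~\ref{prop:first} and~\ref{prop:second} and Corollary~\ref{cor:sound}, it remains to prove (S2).

\emph{Using the spare centers.}
We choose two sets $R_1,R_2\subseteq F$ of size at most $q'$ each. If $\Delta=m$, let $R_1=\emptyset$. Otherwise $q'$ independent uniform candidates miss a given set $C_v$ with probability at most $e^{-q'\Delta/m}\le n^{-2}$, so we can choose $R_1$ to meet every $C_v$.

If $q'=0$ or all offers were retained, let $R_2=\emptyset$. Otherwise let $e_a\le\Delta$ be the number of retained offers of the tight cluster $a$, so that $\sum_ae_a=4t\Delta$. By concavity, $q'$ independent uniform candidates include the second endpoint of one of these $e_a$ offers with probability
\[
1-\Bigl(1-\frac{e_a}{m}\Bigr)^{q'}\ge\frac{e_a}{\Delta}\Bigl(1-\Bigl(1-\frac{\Delta}{m}\Bigr)^{q'}\Bigr)\ge\frac{e_a}{2\Delta}.
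\]
So we can choose $R_2$ such that at least $2t$ tight clusters have a retained offer to a point of $R_2$.

Let $S=S^*\cup R_1\cup R_2$, with $S^*$ from Lemma~\ref{lem:spare}. Then $|S|\le k$ and $\cost(S)\le\opt+O(\eta M)\le2M$. Let $s(v)$ be the nearest point of $S$ to $v$. By the choice of $R_1$, we have $s(v)\in C_v$ for all $v$.

\emph{Closed and free clusters.}
Call a tight cluster $a$ \emph{closed} if $d(a,S)>\rho_a/3$. By (\ref{eq:psi}) and (\ref{eq:ball}), the number of closed clusters is $O(M/\mu)=O(L/\eta)$, which is at most $J$. If $a$ is tight and not closed, then each sampled $j\in P_a$ has $d(a,s(j))\le(2\eta+1/3)\rho_a$. Hence $s(j)\in P_a$, and $j$ is joined to $s(j)$ in $H$. Each loose point $j$ is also joined to $s(j)$, because $s(j)\in C_j$.

Call a center of $S$ \emph{protected} if it lies in $R_2$, or equals $s(j)$ for a loose point $j$, or equals $s(a)$ for a closed cluster $a$. By Lemma~\ref{lem:count}, at most $L+9KJ+J$ centers are protected. Call a tight cluster \emph{free} if it is not closed and contains no protected center. At most $L+9KJ+2J\le t$ tight clusters are not free.

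\emph{The exchange.}
Let $a$ be a closed cluster whose offer $(a,s(a))$ was not retained. Then at least $2t$ tight clusters have a retained offer, of price at most $\pi(a,s(a))$, to a protected center. This center lies in $R_2$ if $q'\ge1$, and it is $s(a)$ itself if $q'=0$. At least $t$ of these clusters are free. There are at most $J\le t$ closed clusters, so we can assign to each such $a$ a different free cluster $a'$ of this kind, which we call its \emph{substitute}. For each such $a$, add $a$ to $S$ and delete all centers of $S$ that lie in $P_{a'}$. At least one center is deleted, since $a'$ is not closed. The result $S'$ is a solution, and it contains all protected centers.

\emph{The cost.}
Let $j$ be a loose point, or a sampled point of a tight cluster that is neither closed nor a substitute. Then $s(j)\in S'$, so $d_H(j,S')\le d(j,S)$. For the remaining clusters we use three estimates. They follow from the fact that the sampled points of a tight cluster $b$ have total weight $(1\pm\eta)n_b$ and lie within $\eta\rho_b$ of $b$, both in $d$ and in $d_H$.
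\begin{itemize}
\item A closed cluster $a$ contributes at least $(1-O(\eta))\,\pi(a,s(a))$ to $\cost_w(S)$.
\item If $(b,i)$ is a retained offer and $i\in S'$, then cluster $b$ contributes at most $(1+O(\eta))\,\pi(b,i)$ to $\cost_{H,w}(S')$.
\item If a closed cluster $a$ has $a\in S'$, then it contributes at most $2n_a(\eta\rho_a)^z=O(\eta)\,\pi(a,s(a))$ to $\cost_{H,w}(S')$.
\end{itemize}
Thus each closed cluster $a$, together with its substitute if it has one, contributes at most $(1+O(\eta))\pi(a,s(a))$ to $\cost_{H,w}(S')$. Summing over all clusters and using Theorem~\ref{thm:coreset}, we get
\[
\cost_{H,w}(S')\le(1+O(\eta))\,\cost_w(S)\le\opt+O(\eta M).
\]
By (\ref{eq:M}), property (S2) holds when $c$ is small.
\end{proof}

Corollary~\ref{cor:main} follows by running $\alg$ on an $(\eps/3)$-sparsifier, which fits on one machine.

\section{Lower Bounds}

This section proves Theorem~\ref{thm:lower}. We use two standard facts about randomized communication. Deciding whether two subsets of an $r$-element universe intersect needs $\Omega(r)$ bits \cite{KS92}. A single message from which the receiver can recover any one chosen bit of an $r$-bit string also needs $\Omega(r)$ bits \cite{KNR99}. If each distance is known to Alice or to Bob, they can simulate a $p$-pass algorithm with space $s$ by exchanging $O(ps)$ bits, and a one-pass algorithm with a single message. Note that any symmetric assignment of distances from $\{W,2W\}$ to the pairs of distinct points is a metric.

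\begin{proof}[Proof of part 1]
Alice has $X\subseteq[m]$ and Bob has $Y\subseteq[m]$. The points are $f_1,\dots,f_m$ and two sets $U,U'$ of size $m$. The point $f_i$ is at distance $1$ from all of $U$ if $i\in X$, and from all of $U'$ if $i\in Y$. All other distances are $2$. The center $f_i$ has cost $4m-2$ if $i\in X\cap Y$, and every other center has cost at least $5m-2$. So if the sets intersect, a $5/4$-approximation names a common element, which the players can verify.
\end{proof}

\begin{proof}[Proof of part 2]
Alice has $X\in\{0,1\}^{m\times m}$ and Bob wants the entry $X_{i^*j^*}$. The candidates are $f_{i,0},f_{i,1}$ for $i\in[m]$ and $e_j$ for $j\in[m]$, all of weight zero. The points of weight one are $y$ and $v_1,\dots,v_m$. Let $k=m$ and $W=m^2$. Alice puts both $v_j$ and $e_j$ at distance $W$ from $f_{i,X_{ij}}$, for all $i$ and $j$. Bob puts $y$ at distance $W$ from $f_{i^*,0}$ and $f_{i^*,1}$, and he sets $d(v_j,e_j)=1$ for $j\ne j^*$. All other distances are $2W$. This is a metric, because $v_j$ and $e_j$ have the same distance to every third point.

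Opening $f_{i^*,X_{i^*j^*}}$ and all $e_j$ with $j\ne j^*$ costs $2W+m-1$. In any solution, $y$ and $v_{j^*}$ each pay at least $W$. A solution of cost below $3W$ must therefore open all $e_j$ with $j\ne j^*$. Its last center must be at distance $W$ from both $y$ and $v_{j^*}$, so that center is $f_{i^*,X_{i^*j^*}}$. For large $m$, an $\alpha$-approximation thus reveals the entry. Since $n=4m+1$, it needs $\Omega(n^2)$ bits.
\end{proof}

\begin{proof}[Proof of part 3]
Take a family $\mathcal C$ of $2^{\Omega(k)}$ subsets of $[k]$, each of size $\lceil k/2\rceil$, such that $|C\setminus C'|\ge k/10$ for distinct members. A random family has this property. The points are groups $U_1,\dots,U_k$ of size $\lfloor n/(4k)\rfloor\ge n/(8k)$, points $e_1,\dots,e_k$, and at least $n/2$ further points $f_i$. Choose any $C_i\in\mathcal C$ for each $i$. Put $e_r$ at distance $1$ from all of $U_r$, and put $f_i$ at distance $1$ from all of $U_r$ for $r\in C_i$. All other distances are $2$.

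For $C\in\mathcal C$, the solution $\{f_i\}\cup\{e_r:r\notin C\}$ has cost $c_0+|C\setminus C_i|\cdot|U_1|$, where $c_0\le2n$ depends only on $n$ and $k$. This equals $c_0$ if $C=C_i$, and it is at least $(1+1/160)c_0$ otherwise. So the summary determines every $C_i$, and there are $2^{\Omega(nk)}$ ways to choose these sets.
\end{proof}

\begin{proof}[Proof of part 4]
Recall that $k$-center minimizes $\max_jd(j,S)$. Alice has $X\subseteq[m]^2$ and Bob has $Y\subseteq[m]^2$. We define a graph, and we give distance $1$ to its edges and distance $2$ to all other pairs. It has two cliques $\{x_0,\dots,x_m\}$ and $\{y_0,\dots,y_m\}$, and further vertices $e_j,e'_j$ for $j\in[m]$. For $j\in[m]$, join $y_j$ to $e_l$ and $e'_l$ for all $l\ne j$. Join $x_i$ to $e_j$ if $(i,j)\in X$, and join $x_i$ to $e'_j$ if $(i,j)\in Y$.

If $(i,j)\in X\cap Y$, then the centers $x_i,y_j$ have radius $1$. Conversely, two centers of radius $1$ must cover $x_0$ and $y_0$, so they lie one in each clique. The center in the second clique leaves some pair $e_j,e'_j$ uncovered. The other center $x_i$ must cover both, so $(i,j)\in X\cap Y$. An $\alpha$-approximation with $\alpha<2$ returns a solution of radius $1$ whenever one exists, and the players can check its radius with $O(n)$ bits. Hence the simulation exchanges $\Omega(m^2)=\Omega(n^2)$ bits.
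\end{proof}

\section{Conclusion}

We have shown that $\tO(n)$ easily found distances preserve $k$-median and $k$-means within $1+\eps$, in every metric and for every $k$. Shrinking the input to one machine therefore costs essentially nothing in the approximation ratio. For $k$-center, in contrast, any ratio below two needs quadratic space.

Three questions remain. The first is the true dependence of the sketch size on $\log n$ and $1/\eps$, which would have to be much smaller than our bound for the sketch to be practical. The second is whether ratio $1+2/e+\eps$ can be reached on a sparse graph with polynomial time and $\tO(n)$ scratch space together. The third is whether a sparsifier can be built in a constant number of rounds when the metric is given only as the shortest path metric of a graph.

\end{document}
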